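# Monadic Datalog Containment on Trees: The Price of Mixing Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment of monadic datalog queries on finite unranked labeled trees is EXPTIME-complete without the *descendant*-axis and 2EXPTIME-complete with it. We study how far the EXPTIME bound extends if every rule that uses *descendant* has at most $k$ atoms of other axes. On ordered trees it does not extend at all: the problem is 2EXPTIME-complete for $k=0$. On unordered trees, inputs of size $n$ can be decided in time $2^{3^k n^{O(1)}}$, but not in time $2^{2^{\gamma k}n^{O(1)}}$ for any $\gamma<1/6$. There, the EXPTIME bound extends to $k=O(\log n)$ and fails for every bound on $k$ in $\omega(\log n)$. We also show that eliminating *descendant* can require exponential size, even for $k=0$.

## 1 Introduction

Frochaux, Grohe, and Schweikardt [5] proved that the query containment problem (QCP) for monadic datalog is EXPTIME-complete on unordered trees with the axis *child*, and on ordered trees with the axes *firstchild*, *nextsibling*, and *child*. They handled the *descendant*-axis by eliminating it at exponential cost, which gives a 2EXPTIME algorithm. Frochaux and Schweikardt [6] later proved a matching lower bound for both kinds of trees.

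The reductions of [6] build on Björklund, Martens, and Schwentick [2], and they combine *descendant* with many *child*-atoms inside one rule. It is natural to suspect that this combination causes the second exponential. Indeed, Gottlob, Koch, and Schulz [8] showed that conjunctive queries on trees can be evaluated in polynomial time if they use only one of these two axes, while evaluation is NP-complete if they use both. So call a program *unmixed* if none of its rules uses *descendant* together with another axis. Does the EXPTIME bound of [5] extend to unmixed programs?

We show that the answer depends on whether the trees are ordered. The QCP is complete for the following classes, where the middle column is new.

| | no *descendant* [5] | unmixed | unrestricted [5, 6] |
|---|---|---|---|
| unordered trees | EXPTIME | **EXPTIME** | 2EXPTIME |
| ordered trees | EXPTIME | **2EXPTIME** | 2EXPTIME |

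The two tree models, which behave alike in all complexity results of [5, 6], are thus provably different here. For unordered trees we also find how much mixing is affordable. Logarithmically many *child*-atoms in each rule that uses *descendant* are harmless, however many *descendant*-atoms there are. Superlogarithmically many are not. Finally, we prove that the exponential cost of the elimination in [5] is unavoidable even for unmixed programs, so our algorithm cannot be obtained by improving that step.

Section 2 provides the notation. Section 3 states the results, explains the ideas, and relates them to earlier work. Complete proofs are in the appendix.

## 2 Trees, Monadic Datalog, and the Mixing Number

**Trees.** We use the notation of [5]. Trees are finite and unranked, and each node carries one letter of a finite alphabet $\Sigma$. The predicates $\mathbf{label}_\alpha$, for $\alpha\in\Sigma$, are always available. The predicates **root** and **leaf** have their obvious meaning. The atoms $\mathbf{child}(x,y)$ and $\mathbf{desc}(x,y)$ say that $y$ is a child, resp. a descendant, of $x$. Descendants and ancestors are always proper. Ordered trees also have **fc** (first child), **ns** (next sibling), and the unary **ls** (last sibling). We let
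$$\tau_u=\{\mathbf{child}\},\qquad \tau_o=\{\mathbf{fc},\mathbf{ns}\},\qquad \tau_{GK}=\tau_o^{\mathbf{root},\mathbf{leaf},\mathbf{ls}},$$
where superscripts list additional predicates.

**Queries.** An mDatalog$(\tau)$-query $Q$ consists of a datalog program and a query predicate. The extensional predicates are label predicates or belong to $\tau$, and all intensional predicates are unary. As a *unary* query, $Q$ returns the nodes that have the query predicate in the least fixed point. As a *Boolean* query, it answers **yes** iff the root is such a node. The length of $Q$ is $\|Q\|$.

**Containment.** The QCP receives $\Sigma,Q_1,Q_2$ and asks whether $Q_1\subseteq Q_2$. For unary queries this means $Q_1(T)\subseteq Q_2(T)$ for all $\Sigma$-labeled trees $T$. For Boolean queries it means that $Q_1(T)=\mathbf{yes}$ implies $Q_2(T)=\mathbf{yes}$. The *empty query* has the single rule $P(x)\leftarrow P(x)$.

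**Mixing number.** The *mixing number* of a query is the least $k$ such that every rule containing **desc** has at most $k$ binary atoms other than **desc**-atoms. Rules without **desc** are not restricted. A query is *unmixed* if its mixing number is 0. For an input of the QCP, we write $n=|\Sigma|+\|Q_1\|+\|Q_2\|$, and $k$ for the larger of the two mixing numbers.

## 3 Query Containment with Limited Mixing

Our first main result rules out an extension of the EXPTIME bound on ordered trees.

**Theorem 1.** *The QCP for unmixed Boolean mDatalog$(\tau_o^{\mathbf{desc}})$ on ordered trees is 2EXPTIME-complete. If* **root** *is available, hardness holds even when $Q_2$ is the empty query.*

For ordered trees, [6] reduces from the validity of a conjunctive query with respect to a tree automaton. That route is closed here. If the conjunctive query uses only **desc**, its complement has a nondeterministic tree automaton of exponential size (see Lemma 9), so validity is in EXPTIME.

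Instead, we apply the rule body
$$\bigwedge_{1\le i\le m,\ b\in\{0,1\}} \mathbf{desc}(x,z_{i,b})\wedge Z_{i,b}(z_{i,b})\wedge\mathbf{desc}(z_{i,b},y)$$
recursively. It says that all $2m$ predicates $Z_{i,b}$ occur between $x$ and $y$. If the program writes the complement of an $m$-bit address just below $x$, then $y$ must lie on a branch that supplies the address itself. This is a lookup in a table of size $2^m$ located arbitrarily far below $x$. Datalog cannot erase an address, but it can move down and leave the address behind. The sibling order guarantees that a table has at most one entry for each address.

Our second main result shows that the order is indispensable.

**Theorem 2.** *The QCP for unary or Boolean mDatalog$(\tau_u^{\mathbf{root},\mathbf{leaf},\mathbf{desc}})$ on unordered trees can be solved in time $2^{3^k n^{O(1)}}$. In particular, it is EXPTIME-complete for unmixed queries.*

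*Proof (sketch).* Match a rule body from the root down along a path, letting parts of it leave into side branches. Exponentially many sets of variables may remain unmatched, but we show that at most $3^k$ of these sets are minimal in a suitable order. This bound is used twice. It gives a graph of size $2^{3^k n^{O(1)}}$ that describes the trees rejected by $Q_2$. It also lets us evaluate $Q_1$ on all unfoldings of that graph within the stated time. □

The bound $3^k$ comes from closure under intersection, in the spirit of the closure under minima behind the tractable cases of [8]. Matching queries top-down along a transitive relation is also familiar from description logic [4]. Counting partial matches in order to obtain EXPTIME bounds was done, under other restrictions, in [1].

The 2-fold exponential dependence on $k$ is necessary.

**Theorem 3.** *Let $\gamma<1/6$. No deterministic algorithm solves the QCP for Boolean mDatalog$(\tau_u^{\mathbf{desc}})$ on unordered trees in time $2^{2^{\gamma k}n^{O(1)}}$, even when $Q_2$ is the empty query.*

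The proof compares two $m$-bit addresses with only $6m+3$ **child**-atoms. It uses a variant of the navigation gadgets of [2]. Together with Theorem 2, this construction locates the threshold for exponential time.

**Corollary 4.** *Let $\kappa:\mathbb N\to\mathbb N$, and restrict the QCP for Boolean mDatalog$(\tau_u^{\mathbf{desc}})$ on unordered trees to inputs with $k\le\kappa(n)$. This problem can be solved in time $2^{n^{O(1)}}$ if $\kappa(n)=O(\log n)$. It cannot if $\kappa(n)=\omega(\log n)$.*

We finally turn to the elimination of **desc**. An exponential lower bound for rewriting conjunctive queries into unions of acyclic ones is known from [8]. It does not apply to datalog, which can share subqueries and use recursion. Combining our table lookups with a classical crossing sequence argument, we obtain:

**Theorem 5.** *Over a fixed alphabet, there are unmixed Boolean mDatalog$(\tau_u^{\mathbf{root},\mathbf{desc}})$-queries $Q_m$ with $O(m)$ atoms such that every mDatalog$(\tau_{GK}^{\mathbf{child}})$-query equivalent to $Q_m$ on ordered trees has size $\Omega(2^m/m)$. Hence the same bound holds for equivalent mDatalog$(\tau_u^{\mathbf{root},\mathbf{leaf}})$-queries on unordered trees.*

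**Open Question.** What is the infimum of all $c$ such that the problem of Theorem 2 can be solved in time $2^{c^k n^{O(1)}}$? By Theorems 2 and 3, it lies between $2^{1/6}$ and $3$.

# APPENDIX

- Appendix A fixes the machine used in both reductions.
- Appendix B proves Theorem 1.
- Appendix C proves Theorem 2.
- Appendix D proves Theorem 3 and Corollary 4.
- Appendix E proves Theorem 5.

## A Alternating Machines

By [3], alternating space $2^m$ equals deterministic time $2^{O(2^m)}$, where $m$ is the input length. By padding, this class contains a 2EXPTIME-hard language. By the time hierarchy theorem, it contains a language that cannot be decided in time $2^{o(2^m)}$. Let $H$ be the marked union of these two languages. It has both properties.

Fix a one-tape alternating machine for $H$. On inputs of length $m\ge3$, its head stays within the cells $0,\dots,2^m-1$. Every configuration has two, possibly equal, successors, and a halting configuration is its own successor. Shorter inputs are treated separately by the reductions.

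A configuration is a map $\mathbb Z/2^m\mathbb Z\to\Gamma$, where the fixed alphabet $\Gamma$ consists of the tape symbols and the pairs of a state and a tape symbol. Let $C_\varepsilon$ be the initial configuration for a given input. There are fixed maps $f_0,f_1:\Gamma^3\to\Gamma$ such that the successors of $C_\sigma$, for $\sigma\in\{0,1\}^*$, are given by
$$C_{\sigma\mu}(j)=f_\mu\big(C_\sigma(j-1),C_\sigma(j),C_\sigma(j+1)\big)\qquad(\mu\in\{0,1\}).$$
Let $\Gamma_{\rm acc},\Gamma_\exists,\Gamma_\forall$ be the sets of symbols with an accepting, existential, or universal state. Let $W\subseteq\{0,1\}^*$ be the least set that contains $\sigma$ whenever one of the following holds:

- (W1) $C_\sigma$ contains a symbol of $\Gamma_{\rm acc}$;
- (W2) $C_\sigma$ contains a symbol of $\Gamma_\exists$, and $\sigma0\in W$ or $\sigma1\in W$;
- (W3) $C_\sigma$ contains a symbol of $\Gamma_\forall$, and $\sigma0,\sigma1\in W$.

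The input belongs to $H$ iff $\varepsilon\in W$.

An *address* $j$ is written as bits $j[1],\dots,j[m]$, least significant first, and arithmetic on addresses is modulo $2^m$. The letter $\delta$ ranges over $\{-1,0,1\}$. We use two facts about deterministic automata that read these bits.

- (A1) An automaton with a carry bit can output $(j+\delta)[i]$ upon reading $j[i]$.
- (A2) An automaton with $m^{O(1)}$ states can compute $C_\varepsilon(j)$. It follows the trie of the addresses of the $m$ input cells.

## B 2EXPTIME-Hardness: Proof of Theorem 1

Membership in 2EXPTIME is shown in [5]. For hardness, we take an input of length $m$ and construct, in polynomial time, an unmixed Boolean mDatalog$(\tau_o^{\mathbf{root},\mathbf{desc}})$-query $Q$ over $\Sigma=\Gamma$ that accepts some tree iff $\varepsilon\in W$. This reduces $H$ to non-containment in the empty query, which suffices because 2EXPTIME is closed under complement. In B.3 we remove **root**.

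### B.1 The query

In an arbitrary ordered tree, we name certain nodes according to their position. Let $\sigma\in\{0,1\}^*$.

- The root is $p(\varepsilon,0)$. For $j<2^m$, the first child of $p(\sigma,j)$ is $p(\sigma,j+1)$. Here the second argument is an integer in $\{0,\dots,2^m\}$.
- The first three children of $p(\sigma,2^m)$ are $q(\sigma,\varepsilon)$, $p(\sigma0,0)$, and $p(\sigma1,0)$.
- For a bit string $w$ with $|w|<m$, the first two children of $q(\sigma,w)$ are $q(\sigma,w0)$ and $q(\sigma,w1)$.
- If $w$ has length $m$ and spells the address $j$, the first child of $q(\sigma,w)$ is $\mathit{cell}(\sigma,j)$.

The nodes $q(\sigma,\cdot)$ and $\mathit{cell}(\sigma,\cdot)$ form *table $\sigma$*. A tree may lack some of these nodes, and it may have unnamed nodes. No node has two names, and all ancestors of a named node are named.

Polynomially many rules without **desc** define the following predicates:

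- $\mathit{Seg}$ holds at the nodes $p(\sigma,j)$ with $j<2^m$, and $\mathit{Fork}$ at the nodes $p(\sigma,2^m)$;
- $\mathit{Link}_\mu$ holds at the nodes $p(\sigma\mu,0)$;
- $\mathit{Cnt}^\delta_{i,b}$ holds at the nodes $p(\sigma,j)$ with $j<2^m$ and $(j+\delta)[i]=b$;
- $\mathit{Bit}_{i,b}$ holds at the nodes $q(\sigma,w)$ where $w$ has length $i$ and ends in $b$;
- $\mathit{Cell}$ holds at the cells.

These rules work top-down. The counter is set to zero at the root and at the links. Its increment and decrement are computed at each node by a Boolean circuit, with one predicate for each gate and each truth value. If some counter bit is 0, the incremented value is passed to the first child. If all bits are 1, the first child becomes a fork.

Further rules without **desc** do the following.

- (G1) The root receives $\mathit{Go}$ iff every node $\mathit{cell}(\varepsilon,j)$ exists and has label $C_\varepsilon(j)$. For this, run the automaton (A2) down the table and collect the conjunction of the results bottom-up.
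- (G2) If $p(\sigma,2^m)$ has $\mathit{Go}$, then $p(\sigma0,0)$ and $p(\sigma1,0)$ receive $\mathit{Go}$.
- (G3) If $p(\sigma,0)$ has $\mathit{Go}$, then the cells of table $\sigma$ receive $\mathit{Cur}$, and the cells of tables $\sigma0$ and $\sigma1$ receive $\mathit{Next}$. For this, pass auxiliary predicates down along named nodes.

Let $\Delta^\delta(x,y)$ be the list of the atoms $\mathbf{desc}(x,z_{i,b})$, $Z^\delta_{i,b}(z_{i,b})$, $\mathbf{desc}(z_{i,b},y)$ for $1\le i\le m$ and $b\in\{0,1\}$. For all values of the indices, we add the rules
$$\begin{aligned}
Z^\delta_{i,b}(z)&\leftarrow \mathit{Bit}_{i,b}(z)\\
Z^\delta_{i,b}(z)&\leftarrow \mathit{Go}(x),\ \mathit{Cnt}^\delta_{i,1-b}(x),\ \mathbf{fc}(x,z)\\
\mathit{Old}_{\delta,a}(x)&\leftarrow \Delta^\delta(x,y),\ \mathit{Cur}(y),\ \mathbf{label}_a(y)\\
\mathit{New}_{\mu,a}(x)&\leftarrow \Delta^0(x,y),\ \mathit{Next}(y),\ \mathbf{label}_a(y),\ \mathbf{desc}(x,z),\ \mathit{Link}_\mu(z),\ \mathbf{desc}(z,y).
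\end{aligned}$$
For every $\bar a=(a_{-1},a_0,a_1)\in\Gamma^3$, we add the *step rule*
$$\begin{aligned}
\mathit{Go}(x')\leftarrow{}& \mathit{Go}(x),\ \mathit{Seg}(x),\ \mathbf{fc}(x,x'),\\
&\mathit{Old}_{-1,a_{-1}}(x),\ \mathit{Old}_{0,a_0}(x),\ \mathit{Old}_{1,a_1}(x),\ \mathit{New}_{0,f_0(\bar a)}(x),\ \mathit{New}_{1,f_1(\bar a)}(x).
\end{aligned}$$

Finally, rules without **desc** evaluate acceptance. The fork $p(\sigma,2^m)$ receives $\mathit{Has}_a$ if some cell of table $\sigma$ has $\mathit{Cur}$ and label $a$. It receives $\mathit{Acc}$ according to (W1)–(W3), using its own predicates $\mathit{Has}_a$ and the predicate $\mathit{Acc}$ at its second and third child. Moreover, $\mathit{Acc}$ is passed from $p(\sigma,j+1)$ to $p(\sigma,j)$. The query predicate is $\mathit{Acc}$.

Only the rules for $\mathit{Old}$ and $\mathit{New}$ use **desc**, and they use no other axis. So $Q$ is unmixed.

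### B.2 Correctness

In the final fixed point, $\mathit{Old}$ and $\mathit{New}$ contain many wrong lookup results. The next lemma shows that these come too late to do harm.

**Lemma 6.** *Let $j<2^m$, and suppose that $p(\sigma,j+1)$ receives $\mathit{Go}$. Then the three nodes $\mathit{cell}(\sigma,j+\delta)$ and the two nodes $\mathit{cell}(\sigma\mu,j)$ exist. If the former have the labels $\bar a$, then $\mathit{cell}(\sigma\mu,j)$ has the label $f_\mu(\bar a)$.*

*Proof.* Let $x=p(\sigma,j)$ and $x'=p(\sigma,j+1)$. Let $I$ be the last stage of the fixed-point iteration that does not contain $\mathit{Go}(x')$. The body of a step rule holds in $I$ for $x,x'$. Hence so do the bodies of the rules that derived its five lookup facts.

Only $p$-nodes receive $\mathit{Go}$, and a non-root node receives it only after its parent. Thus no descendant of $x$ has $\mathit{Go}$ in $I$. This has two consequences.

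First, the tables below $x$ are among the tables $\sigma\rho$ with $\rho\in\{0,1\}^*$. By (G3), in $I$ their cells have $\mathit{Cur}$ only if $\rho=\varepsilon$, and $\mathit{Next}$ only if $|\rho|\le1$. In the latter case, a $\mathit{Link}_\mu$-node lies strictly between $x$ and the cell only if $\rho=\mu$. So the witness $y$ for $\mathit{Old}_{\delta,a}(x)$ is a cell of table $\sigma$, and the witness for $\mathit{New}_{\mu,a}(x)$ is a cell of table $\sigma\mu$.

Second, if a descendant $z$ of $x$ has $Z^\delta_{i,b}$ in $I$, then either $z$ has $\mathit{Bit}_{i,b}$, or $z=x'$ and $b\ne(j+\delta)[i]$. Suppose that $\Delta^\delta(x,y)$ holds in $I$ for a cell $y$ with address $j'$. For $b=(j+\delta)[i]$, the variable $z_{i,b}$ must be mapped to an ancestor of $y$ that has $\mathit{Bit}_{i,b}$. Hence $j'[i]=b$. This holds for all $i$, so $j'=j+\delta$.

The five lookups therefore refer to the five cells in the statement, and the step rule checks their labels. □

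By (G1), (G2), Lemma 6, and induction on $|\sigma|$, if $p(\sigma,0)$ receives $\mathit{Go}$, then table $\sigma$ is complete and spells $C_\sigma$. Hence $p(\sigma,2^m)$ receives $\mathit{Has}_a$ only if $a$ occurs in $C_\sigma$. By induction on derivations, $p(\sigma,j)$ receives $\mathit{Acc}$ only if $\sigma\in W$. So if $Q$ accepts some tree, then $\varepsilon\in W$.

Conversely, suppose that $\varepsilon\in W$ follows from (W1)–(W3) using words of length at most $d$. Take the tree of all named nodes with $|\sigma|\le d+1$. Label $\mathit{cell}(\sigma,j)$ by $C_\sigma(j)$, and label the other nodes arbitrarily. The root receives $\mathit{Go}$ by (G1).

Suppose that $x=p(\sigma,j)$ has $\mathit{Go}$, where $|\sigma|\le d$ and $j<2^m$. Then (G3) applies to $\sigma$. Moreover, $\Delta^\delta(x,y)$ holds for every cell $y$ below $x$ with address $j+\delta$: map $z_{i,b}$ to the $\mathit{Bit}_{i,b}$-ancestor of $y$ if $b=(j+\delta)[i]$, and to the first child of $x$ otherwise. So a step rule fires. With (G2), all nodes $p(\sigma,j)$ with $|\sigma|\le d$ receive $\mathit{Go}$. The rules for $\mathit{Acc}$ now reproduce the derivation of $\varepsilon\in W$, and $Q$ accepts.

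### B.3 Doing without root

As in [5], we move **root** into the labels. Let $Q_1$ be the query over $\Gamma\times\{0,1\}$ that runs $Q$ on the first components and treats the nodes with second component 1 as satisfying **root**. Let $Q_2$ have the rules $P(x)\leftarrow\mathbf{desc}(x,y),\mathbf{label}_{(a,1)}(y)$ for $a\in\Gamma$. Both queries are unmixed.

If $Q$ accepts a tree, then marking just its root gives a witness for $Q_1\not\subseteq Q_2$. Conversely, in any such witness no node other than the root is marked. By monotonicity, $Q$ accepts the underlying $\Gamma$-labeled tree. This proves Theorem 1. □

## C The Upper Bound: Proof of Theorem 2

EXPTIME-hardness holds already without **desc** [5]. It remains to give the algorithm.

### C.1 Preparations

We may assume that both queries are Boolean. For unary queries, extend the labels by a mark, and let the new $Q_i$ ask whether the old $Q_i$ selects some marked node. A counterexample for the old queries gives one for the new queries by marking a single node. In a counterexample for the new queries, some marked node is selected by the old $Q_1$ and not by the old $Q_2$. The mixing number does not change.

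Next, consider a rule without **desc**. Repeatedly identify variables $a,a'$ for which it has atoms $\mathbf{child}(a,b)$ and $\mathbf{child}(a',b)$. If the result has a directed cycle, the rule is unsatisfiable and can be dropped. Otherwise its body is a forest. With fresh predicates, it then splits in linear time into rules with at most one binary atom each [7, Lemma 5.8]. After replacing $k$ by $\max(k,1)$, we may thus assume that *every* rule has at most $k$ **child**-atoms. We also assume that different rules use disjoint variables. All this increases $n$ only polynomially.

A *colour* is a set of unary predicates. A *ground colour* consists of one label predicate and a subset of $\{\mathbf{root},\mathbf{leaf}\}$. The *true* ground colour of a node lists the unary extensional predicates that hold there.

### C.2 Pieces and descents

A *pattern* is a finite set $X$ of variables, together with **child**- and **desc**-atoms over $X$ and a set of *admissible* colours for each variable. An atom $R(a,b)$ *leads from* $a$ *to* $b$. A *piece* is a set $K\subseteq X$ such that no atom leads from $K$ to $X\setminus K$. Intersections of pieces are pieces. The *entries* of $K$ are
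$$e(K)=\{b\in K:\text{there is an atom }\mathbf{child}(a,b)\text{ with }a\notin K\}.$$
We partially order the pieces by
$$K\sqsubseteq K'\quad\text{iff}\quad K\subseteq K'\text{ and }e(K)\subseteq e(K').$$
For pieces, "minimal" and $\min$ refer to this order. The *components* of $K$ are those of the undirected graph that the atoms induce on $K$. A *connected* piece has exactly one component, so it is nonempty. An *ideal* is a $\sqsubseteq$-downward closed set of pieces that contains every piece all of whose components it contains. In particular, it contains $\emptyset$.

A *witness* for $K$ in a coloured forest $F$ is a map from $K$ to the nodes of $F$ that

- sends each variable to a node of admissible colour,
- satisfies all atoms within $K$, and
- sends the entries of $K$ to roots of $F$.

If there is a witness, then $K$ *fits* $F$. The set of pieces that fit $F$ is $\mathrm{Fit}(F)$. Since $e(X)=\emptyset$, a witness for $X$ is an ordinary match of the pattern.

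For a colour $c$, we write $K\to_c L$ if $L=K\setminus U$ for a set $U$ such that $e(K)\subseteq U\subseteq K$, the colour $c$ is admissible for all variables of $U$, and no atom leads from $K$ to $U$. Then $L$ is a piece.

**Lemma 7.**

(a) *Let $L'$ be a union of components of a piece $L$. Then $L'$ is a piece with $e(L')=e(L)\cap L'$. If $K\sqsubseteq L$, then $K\cap L'$ is a union of components of $K$, and $K\cap L'\sqsubseteq L'$.*

(b) *If $K\sqsubseteq K'$, then every witness for $K'$ restricts to one for $K$. The set $\mathrm{Fit}(F)$ is the least ideal that includes $\mathrm{Fit}(t)$ for every tree $t$ of $F$.*

(c) *Let the tree $t$ have root colour $c$, and let $F$ be the forest below its root. For $L\subseteq K$, some witness for $K$ in $t$ sends exactly $K\setminus L$ to the root iff $K\to_c L$ and $L$ fits $F$.*

(d) *If $K\sqsubseteq K'$ and $K'\to_c L'$, then $K\to_c K\cap L'$ and $K\cap L'\sqsubseteq L'$.*

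*Proof.* (a) No atom joins $L'$ and $L\setminus L'$. This gives all claims but the last, which follows from $e(K\cap L')=e(K)\cap L'\subseteq e(L)\cap L'$.

(b) The first claim is immediate. By (a), a piece fits $F$ iff each of its components does. A connected piece fits $F$ iff it fits one tree of $F$. The second claim follows.

(c) Given such a witness, $K\to_cL$ is clear. Let $b\in e(L)$, because of an atom $\mathbf{child}(a,b)$ with $a\notin L$. As $b\notin e(K)$, we have $a\in K\setminus L$. So $b$ is sent to a root of $F$, and the witness restricts to one for $L$ in $F$. Conversely, any witness for $L$ in $F$ extends to $K$ by sending $K\setminus L$ to the root.

(d) We have $e(K)\subseteq e(K')\cap K\subseteq K\setminus L'\subseteq K'\setminus L'$, which gives the first claim. Let $\mathbf{child}(a,b)$ be an atom with $b\in K\cap L'$ and $a\notin K\cap L'$. As $b\notin e(K)$, we have $a\in K$. So $a\notin L'$ and $b\in e(L')$. □

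For an ideal $O$, we write $K\Rightarrow_{c,O}K'$ if there is a piece $L$ such that $K\to_cL$, the piece $K'$ is a union of components of $L$, and $L\setminus K'\in O$. This step *places* the variables of $K\setminus L$ and *discards* those of $L\setminus K'$. A *descent* along $(c_1,O_1),\dots,(c_\ell,O_\ell)$ is a sequence of steps
$$X=K_0\Rightarrow_{c_1,O_1}K_1\Rightarrow_{c_2,O_2}\cdots\Rightarrow_{c_\ell,O_\ell}K_\ell.$$
Its *end* is $K_\ell$. The following lemma is the core of the algorithm.

**Lemma 8.** *Let $X$ have at most $k$* **child**-*atoms, let $Y\subseteq X$, and fix $(c_1,O_1),\dots,(c_\ell,O_\ell)$. The set of all ends $K\supseteq Y$ of descents along this sequence has at most $3^k$ minimal elements.*

*Proof.* In a descent, each variable has exactly one *fate*: it is placed, it is discarded, or it belongs to the end. The *type* of the descent records the fates of the first arguments of the **child**-atoms. There are at most $3^k$ types.

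Take two descents $(K_i)$ and $(K'_i)$ of the same type. Let $L_i$ and $L'_i$ be their intermediate pieces, and put $A_i=L_i\setminus K_i$ and $A'_i=L'_i\setminus K'_i$. We claim that $(K_i\cap K'_i)$ is a descent.

Every variable of $(K_{i-1}\cap K'_{i-1})\setminus(L_i\cap L'_i)$ is placed in step $i$ of one of the two descents. So $c_i$ is admissible for it, and no atom leads to it from $K_{i-1}\cap K'_{i-1}$. Every entry of $K_{i-1}\cap K'_{i-1}$ is an entry of $K_{i-1}$ or of $K'_{i-1}$, so it is not in $L_i\cap L'_i$. Hence
$$K_{i-1}\cap K'_{i-1}\ \to_{c_i}\ L_i\cap L'_i.$$
The piece on the right is the disjoint union of $K_i\cap K'_i$, $A_i\cap L'_i$, and $K_i\cap A'_i$, and no atom joins two of these sets. It remains to show that the last two belong to $O_i$.

Let $\mathbf{child}(a,b)$ be an atom with $b\in A_i\cap L'_i$ and $a\notin A_i\cap L'_i$. Suppose that $a\in A_i$. Then $a\notin L'_i$. Since the types agree, the second descent also discards $a$, necessarily in some step $j<i$. But $A'_j$ is a piece, so $b\in A'_j$, which contradicts $b\in L'_i$. Hence $a\notin A_i$ and $b\in e(A_i)$.

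This shows $A_i\cap L'_i\sqsubseteq A_i$, so $A_i\cap L'_i\in O_i$. Symmetrically, $L_i\cap A'_i\in O_i$. The set $K_i\cap A'_i$ is a union of components of the latter piece, so it belongs to $O_i$ as well. This proves the claim.

Since the types agree, the first argument of a **child**-atom is in $K_\ell$ iff it is in $K'_\ell$. Hence $K_\ell\cap K'_\ell\sqsubseteq K_\ell$ and $K_\ell\cap K'_\ell\sqsubseteq K'_\ell$. If both ends are minimal among the ends that include $Y$, they are therefore equal. □

### C.3 A graph for the trees rejected by $Q_2$

**Lemma 9.** *Let $X$ have at most $k$* **child**-*atoms, and let $T$ be a tree with colours $c(v)$. Then $X$ does not fit $T$ iff each node $v$ can be given a set $N(v)$ of at most $3^k$ connected pieces such that*

$(*)$ *whenever $K\in N^-(v)$ and $K\to_{c(v)}L$, some $K'\in N(v)$ satisfies $K'\sqsubseteq L$.*

*Here $N^-(v)=N(u)$ if $v$ has the parent $u$, and $N^-(v)=\{X\}$ if $v$ is the root.*

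*Proof.* Let $T_v$ be the subtree rooted at $v$, and $F_v$ the forest below $v$.

Suppose that the sets exist. We show bottom-up that no $K\in N^-(v)$ fits $T_v$. Otherwise, by Lemma 7(b,c) and $(*)$, some $K'\in N(v)$ fits $F_v$. Being connected, it fits $T_w$ for a child $w$ of $v$, contrary to the induction hypothesis. At the root, we obtain that $X$ does not fit $T$.

Now suppose that $X$ does not fit $T$. We choose sets $N(v)$ and ideals $O(v)$ top-down. Let $E(v)$ be the set of ends of descents along the pairs $(c(u),O(u))$, where $u$ runs from the root to $v$. Define $E^-(v)$ analogously to $N^-(v)$. Besides $(*)$, we ensure that

1. no member of $N(v)$ fits $F_v$, and
2. $N(v)=\min E(v)$.

Then $|N(v)|\le3^k$ by Lemma 8.

When we reach $v$, we know that $N^-(v)=\min E^-(v)$ and that no member of $N^-(v)$ fits $T_v$. By Lemma 7(c), the set
$$\mathcal L=\{L: K\to_{c(v)}L\text{ for some }K\in N^-(v)\}$$
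is disjoint from $\mathrm{Fit}(F_v)$. Let $O(v)$ be an *inclusion-maximal* ideal that includes $\mathrm{Fit}(F_v)$ and is disjoint from $\mathcal L$. Let $N(v)$ consist of the minimal pieces outside $O(v)$. These are connected, because a piece outside an ideal has a component outside it. Clearly $(*)$ and (1) hold.

For (2), first let $K\in N(v)$. Let $O'$ consist of the pieces all of whose components lie in $O(v)\cup\{K\}$. By minimality of $K$, the set $O(v)\cup\{K\}$ is downward closed. So by Lemma 7(a), $O'$ is an ideal, and it properly extends $O(v)$. It must therefore contain some $L\in\mathcal L$. As $L\notin O(v)$, the piece $K$ is a component of $L$, and $L\setminus K\in O(v)$. Thus $K\in E(v)$.

Next let $K'\in E(v)$, reached from $K''\in E^-(v)$ through the intermediate piece $L'$. Choose $K\in N^-(v)$ with $K\sqsubseteq K''$. By Lemma 7(d), $K\cap L'\in\mathcal L$ and $K\cap L'\sqsubseteq L'$. Hence $L'\notin O(v)$. Since $L'\setminus K'\in O(v)$, we obtain $K'\notin O(v)$.

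So $E(v)$ lies in the complement of $O(v)$ and contains all minimal elements of this complement. This gives (2). □

For a rule $r$ with head $P_r(x_r)$, let $X_r$ be the pattern given by its variables and binary atoms. A colour is admissible for a variable if it contains all unary predicates that the body applies to this variable. The *violation pattern* of $r$ also requires that the colour of $x_r$ does not contain $P_r$.

The least fixed point of a program is its least model. Hence $Q_2(T)=\mathbf{no}$ iff the true ground colours of $T$ can be extended by intensional predicates of $Q_2$ so that the root lacks the query predicate and no violation pattern of $Q_2$ fits.

We define a directed graph $G$. A vertex is a tuple $(c,(N_r)_r)$. Here $c$ extends a ground colour by intensional predicates of $Q_2$, and for each rule $r$ of $Q_2$, the set $N_r$ consists of at most $3^k$ connected pieces of its violation pattern.

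- The vertex is *initial* if $c$ contains **root** but not the query predicate, and $(*)$ holds for $\{X_r\},c,N_r$, for all $r$.
- There is an edge from $(c,(N_r)_r)$ to $(c',(N'_r)_r)$ if $\mathbf{leaf}\notin c$, $\mathbf{root}\notin c'$, and $(*)$ holds for $N_r,c',N'_r$, for all $r$.

We delete all vertices from which no vertex with **leaf** is reachable by a path of length $\ge0$. The graph can be built in time $2^{3^kn^{O(1)}}$.

Let $t_d(g)$ be the tree of all walks in $G$ that start in $g$ and have at most $d$ edges. Each walk receives the ground colour of its last vertex. We evaluate $Q_1$ on such a tree by reading the unary extensional predicates off the colours.

**Lemma 10.** *$Q_1\not\subseteq Q_2$ iff $Q_1$ accepts $t_d(g)$ for some initial vertex $g$ and some $d$.*

*Proof.* Let $T$ be a counterexample of height $d$. By Lemma 9, its nodes can be mapped to vertices of $G$ so that edges go to edges, true ground colours are preserved, and the root goes to an initial vertex $g$. This induces a root-preserving map from $T$ to $t_d(g)$ that preserves **child**, **desc**, and ground colours. Datalog is preserved under homomorphisms, so $Q_1$ accepts $t_d(g)$.

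Conversely, let $Q_1$ accept $t_d(g)$. Extend each childless node whose colour lacks **leaf** by a path of $G$ that ends in a vertex with **leaf**. All ground colours of the resulting tree are true. It is accepted by $Q_1$, by monotonicity, and rejected by $Q_2$, by Lemma 9. □

### C.4 Evaluating $Q_1$ on the unfoldings

We now use the patterns $X_r$ of all rules of $Q_1$ simultaneously. An ideal is now a union of ideals, one for each pattern. A *task* is a piece of some $X_r$ that contains $x_r$.

Let $s$ be a set of tasks, and $t$ a tree with ground colours. An extension of these colours by intensional predicates of $Q_1$ is *$s$-closed* if, for every task $K\in s$ of a rule $r$ and every witness $h$ for $K$ in $t$, the colour of $h(x_r)$ contains $P_r$. Admissibility is preserved when colours grow, so there is a least $s$-closed colouring. We denote the tree with this colouring by $t[s]$.

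The colouring of $t[s]$ grows with $s$. By Lemma 7(b), $t[s]=t[\min s]$. For $s_0=\{X_r: r\text{ a rule of }Q_1\}$, the colouring of $t[s_0]$ is the least fixed point of $Q_1$. Define
$$\begin{aligned}
\mathrm{new}(s,c,O)&=\{P_r: K\to_cL\text{ for a task }K\in s\text{ of }r\text{ and some }L\in O\text{ with }x_r\notin L\},\\
\mathrm{next}(s,c,O)&=\{K': K'\text{ is a task and }K\Rightarrow_{c,O}K'\text{ for some }K\in s\}.
\end{aligned}$$
Both sets grow with $c$ and $O$.

**Lemma 11.** *Let the root of $t$ have the ground colour $c_0$, and let $t_1,\dots,t_\ell$, with $\ell\ge0$, be the subtrees at its children. Let $(c,O)$ be the least pair of a colour and an ideal with*
$$c\supseteq c_0\cup\mathrm{new}(s,c,O),\qquad O\supseteq\bigcup_j\mathrm{Fit}\big(t_j[\mathrm{next}(s,c,O)]\big).\tag{$**$}$$
*Then the root of $t[s]$ has colour $c$, and $\mathrm{Fit}(t[s])=\{K:K\to_cL\text{ for some }L\in O\}$.*

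*Proof.* Consider any colouring of $t$. Let $c'$ be its root colour, $F$ the coloured forest below the root, and $O'=\mathrm{Fit}(F)$. We claim that the colouring is $s$-closed iff $\mathrm{new}(s,c',O')\subseteq c'$ and its restriction to each $t_j$ is $\mathrm{next}(s,c',O')$-closed.

By Lemma 7(c), the first condition deals exactly with the witnesses that send $x_r$ to the root. Suppose that a witness for $K\in s$ sends $x_r$ into $t_j$. Let $L$ be the set of variables sent into $F$, and $K'$ the set of those sent into $t_j$. Then $K'$ is a union of components of $L$, and $L\setminus K'\in O'$. So $K'\in\mathrm{next}(s,c',O')$, and the witness restricts to one for $K'$ in $t_j$. Conversely, let $K\Rightarrow_{c',O'}K'$ through $L$. Every witness for $K'$ in $t_j$ extends to one for $K$ in $t$: add a witness for $L\setminus K'$ in $F$, and send $K\setminus L$ to the root. This proves the claim.

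Let $(c^*,O^*)$ be the pair $(c',O')$ of $t[s]$. By the claim, the colouring of $t[s]$ on $t_j$ extends that of $t_j[\mathrm{next}(s,c^*,O^*)]$, and $(c^*,O^*)$ satisfies $(**)$. So $c\subseteq c^*$ and $O\subseteq O^*$.

Now colour the root by $c$, and each $t_j$ as in $t_j[\mathrm{next}(s,c,O)]$. By Lemma 7(b), the ideal $O'$ of this colouring is included in $O$. By the claim and monotonicity, the colouring is $s$-closed, so it extends that of $t[s]$. Hence $c^*\subseteq c$ and $O^*\subseteq O'\subseteq O$.

Thus $(c,O)=(c^*,O^*)$. The formula for $\mathrm{Fit}(t[s])$ follows from Lemma 7(c). □

Let $\mathcal S$ be the least collection that contains $s_0$ and is closed under $s\mapsto\min\mathrm{next}(s,c,O)$, for all colours $c$ and all ideals $O$.

**Lemma 12.** *Every $s\in\mathcal S$ contains at most $3^k$ tasks of each rule. Hence $|\mathcal S|\le2^{3^kn^{O(1)}}$.*

*Proof.* Let $K\sqsubseteq K'$ be tasks, and let $K'\Rightarrow_{c,O}K''$ through $L'$, where $K''$ is a task. By Lemma 7(d), $K\to_cK\cap L'$ and $K\cap L'\sqsubseteq L'$. Apply Lemma 7(a) to $K''$ and to $L'\setminus K''$. It shows that $K\Rightarrow_{c,O}K\cap K''$, and that the task $K\cap K''$ satisfies $K\cap K''\sqsubseteq K''$. Consequently, for every set $s$ of tasks,
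$$\min\mathrm{next}(\min s,c,O)=\min\mathrm{next}(s,c,O).$$
By induction, for each $s\in\mathcal S$ there is a sequence of colours and ideals such that the tasks of $r$ in $s$ are the minimal elements among the ends of descents from $X_r$ that contain $x_r$. Now apply Lemma 8 with $Y=\{x_r\}$. □

### C.5 The algorithm

For a vertex $g$ of $G$ and $s\in\mathcal S$, let $V_d(g,s)$ be the pair consisting of the root colour of $t_d(g)[s]$ and the set $\mathrm{Fit}(t_d(g)[s])$.

The subtrees below the root of $t_{d+1}(g)$ are the trees $t_d(g')$ for the successors $g'$ of $g$. So Lemma 11 determines the table $V_{d+1}$ from $V_d$, in a way that does not depend on $d$. The tables grow with $d$, because an $s$-closed colouring of $t_{d+1}(g)$ restricts to one of $t_d(g)$. Each entry can grow at most $2^{O(n)}$ times. Hence the tables are constant from some explicit bound $D=2^{3^kn^{O(1)}}$ on.

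We compute $V_D(g,s_0)$ for all initial $g$ by recursion on $d$, storing all results. A call for $(d,g,s)$ finds the least solution of $(**)$ by iteration from $(c_0,\{\emptyset\})$, in at most $2^{O(n)}$ rounds. Each round takes time $|G|\cdot 2^{O(n)}$, apart from its calls for $(d-1,g',\min\mathrm{next}(s,c,O))$. For $d=0$ there are no such calls.

Only members of $\mathcal S$ occur as arguments, so there are at most $(D+1)\cdot|G|\cdot|\mathcal S|$ different calls. The total time is $2^{3^kn^{O(1)}}$. By Lemma 10, $Q_1\not\subseteq Q_2$ iff the root colour in $V_D(g,s_0)$ contains the query predicate of $Q_1$ for some initial $g$. This proves Theorem 2. □

## D The Dependence on $k$: Proofs of Theorem 3 and Corollary 4

**Proposition 13.** *Given a word of length $m\ge3$, one can construct in polynomial time a Boolean mDatalog$(\tau_u^{\mathbf{desc}})$-query of mixing number $6m+3$ that accepts some unordered tree iff the word belongs to $H$.*

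*Proof.* Let $\Sigma=\{0,1,S,M_0,M_1\}$. Nodes labeled 0 or 1 are *bit nodes*, and the others are *control nodes*. If a bit node has a control node as an ancestor, the nearest one is its *owner*, and the distance to the owner is its *level*. A *cell* is a bit node $u$ of level $m+1$. The labels at levels $1,\dots,m$ above it spell its address $\mathrm{ad}(u)$. A control node *represents* $\sigma=\mu_1\cdots\mu_\ell$ if it is the last node of a downward path labeled $S,M_{\mu_1},\dots,M_{\mu_\ell}$. It represents at most one word.

By (A1) and (A2), polynomially many top-down rules without **desc** do the following.

- They define the predicate $\mathit{Cell}$ of all cells.
- They define $B^\delta_{i,b}$, for $1\le i\le m$. It holds at all control nodes. It holds at a bit node iff the node has level $i$ and $(j+\delta)[i]=b$, where $j[1],\dots,j[i]$ are the labels at levels $1,\dots,i$ on the path to this node.
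- They give $\mathit{Val}_{C_\varepsilon(\mathrm{ad}(u))}$ to each cell $u$ whose owner is labeled $S$.

Write $\mathbf{child}^\ell$ for a chain of $\ell$ **child**-atoms with fresh inner variables. The list $\mathit{Cmp}^\delta(u,x)$ consists of
$$\mathit{Cell}(u),\quad \mathit{Cell}(x),\quad \mathbf{child}^{m+1}(v,u),\quad \mathbf{child}^{m+2}(v,x)$$
and, for all $1\le i\le m$ and $b\in\{0,1\}$,
$$\begin{aligned}
&\mathbf{desc}(v,g_{i,b}),\ \mathbf{label}_b(g_{i,b}),\ \mathbf{desc}(g_{i,b},t_i),\ \mathbf{child}^2(z_{i,b},g_{i,b}),\\
&\mathbf{desc}(z_{i,b},y_{i,b}),\ B^0_{i,b}(y_{i,b}),\ \mathbf{desc}(y_{i,b},u),\\
&\mathbf{desc}(z_{i,b},y'_{i,b}),\ \mathbf{desc}(y'_{i,b},y''_{i,b}),\ B^\delta_{i,b}(y''_{i,b}),\ \mathbf{desc}(y''_{i,b},x).
\end{aligned}$$
It has $(m+1)+(m+2)+4m=6m+3$ **child**-atoms.

*Claim.* Let $u,x$ be cells with owners $v,v'$. If $\mathit{Cmp}^\delta(u,x)$ can be satisfied, then $v'$ is a child of $v$ and $\mathrm{ad}(u)=\mathrm{ad}(x)+\delta$. The converse holds if $v$ has a parent and paths labeled $010$ and $100$ start at children of $v$.

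For the first part, the two long chains force the variable $v$ to be the owner of $u$ and the parent of $v'$. Fix $i$. The nodes $g_{i,0}$ and $g_{i,1}$ are distinct and lie strictly between $v$ and $t_i$. So one of them, say $g_{i,b}$, has distance at least 2 from $v$. Then $z_{i,b}$ is $v$ or a descendant of $v$. It follows that $y_{i,b}$ lies strictly between $v$ and $u$, and $y''_{i,b}$ strictly between $v'$ and $x$. Both are therefore bit nodes, and their $B$-predicates give $\mathrm{ad}(u)[i]=b=(\mathrm{ad}(x)+\delta)[i]$.

For the converse, fix $i$ and let $b=\mathrm{ad}(u)[i]$. Map $g_{i,1-b},g_{i,b},t_i$ to the path labeled $1{-}b,\,b,\,0$ below $v$. Then $z_{i,b}$ is $v$, and $z_{i,1-b}$ is the parent of $v$. Map $y_{i,b}$ and $y''_{i,b}$ to the nodes of level $i$ above $u$ and $x$, respectively, and $y'_{i,b}$ to $v'$. Map $y_{i,1-b}$ and $y'_{i,1-b}$ to $v$, and $y''_{i,1-b}$ to $v'$. All atoms hold, which proves the claim.

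For all values of the indices, we add the rules
$$\begin{aligned}
\mathit{In}_{\delta,a}(x)&\leftarrow\mathit{Cmp}^\delta(u,x),\ \mathit{Val}_a(u)\\
\mathit{Val}_{f_\mu(\bar a)}(x)&\leftarrow\mathit{In}_{-1,a_{-1}}(x),\ \mathit{In}_{0,a_0}(x),\ \mathit{In}_{1,a_1}(x),\ \mathbf{child}^{m+1}(v',x),\ \mathbf{label}_{M_\mu}(v')\\
\mathit{Has}_a(v)&\leftarrow\mathbf{child}^{m+1}(v,u),\ \mathit{Val}_a(u)\\
\mathit{Succ}_\mu(v)&\leftarrow\mathbf{child}(v,v'),\ \mathbf{label}_{M_\mu}(v'),\ \mathit{Acc}(v')\\
\mathit{Ans}(x)&\leftarrow\mathbf{child}(x,v),\ \mathbf{label}_S(v),\ \mathit{Acc}(v).
\end{aligned}$$
We also add the rules that derive $\mathit{Acc}(v)$ from $\mathit{Has}_a(v)$, $\mathit{Succ}_0(v)$, and $\mathit{Succ}_1(v)$ according to (W1)–(W3). The query predicate is $\mathit{Ans}$. Only the rules for $\mathit{In}$ contain **desc**.

In any tree, the claim and induction on derivations show that $\mathit{Val}_a(u)$ is derived only if $u$ is a cell whose owner represents a word $\sigma$ with $C_\sigma(\mathrm{ad}(u))=a$. Hence $\mathit{Acc}(v)$ is derived only if $v$ represents a word of $W$. So acceptance implies $\varepsilon\in W$.

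Conversely, suppose that $\varepsilon\in W$ follows using words of length at most $d$. Take a root labeled 0 with one child labeled $S$. Below this child, put the complete binary tree of depth $d$ in which every inner node has an $M_0$-child and an $M_1$-child. Below every control node, also put a path for each bit string of length $m+1$. By the claim and induction on $|\sigma|$, each cell $u$ owned by the node representing $\sigma$ receives $\mathit{Val}_{C_\sigma(\mathrm{ad}(u))}$. So the query accepts this tree. □

**Proof of Theorem 3.** Let $Q_1$ be the query of Proposition 13, and $Q_2$ the empty query. An algorithm with the stated running time would decide $H$ in time $2^{2^{\gamma(6m+3)}m^{O(1)}}$, plus polynomial time for the reduction. Since $6\gamma<1$, this is $2^{o(2^m)}$, contrary to the choice of $H$. □

**Proof of Corollary 4.** The first statement follows from Theorem 2. For the second, let $\kappa(n)=\omega(\log n)$, and suppose that the restricted problem can be solved in time $2^{n^c}$, with $c\ge1$. For large $m$, pad the empty query in the preceding reduction with useless rules until $2^{m/(2c)}\le n\le 2^{1+m/(2c)}$. Then $6m+3\le\kappa(n)$ for all sufficiently large $m$. So $H$ can be decided in time $2^{O(2^{m/2})}$, a contradiction. □

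## E The Cost of Eliminating the Descendant-Axis: Proof of Theorem 5

Let $\Sigma=\{0,1,\#,\star\}$. The query $Q_m$ has the query predicate $\mathit{Ans}$ and the following rules, where $1\le i\le m$, $b\in\{0,1\}$, and $Y$ ranges over the letters $U,V,F$:
$$\begin{aligned}
\mathit{Go}(x)&\leftarrow\mathbf{root}(x) & U_0(x)&\leftarrow\mathit{Go}(x),\mathbf{label}_\#(x)\\
V_0(x)&\leftarrow\mathbf{label}_\star(x) & Y_i(y)&\leftarrow Y_{i-1}(x),\mathbf{child}(x,y)\\
Z_{i,b}(x)&\leftarrow U_i(x),\mathbf{label}_{1-b}(x) & Z_{i,b}(x)&\leftarrow V_i(x),\mathbf{label}_b(x)\\
F_0(x)&\leftarrow U_0(x),\Delta(x,y) & \mathit{Go}(y)&\leftarrow F_m(x),\mathbf{child}(x,y)\\
\mathit{Ans}(x)&\leftarrow\mathbf{root}(x),\mathit{Go}(y),\mathbf{label}_\star(y).
\end{aligned}$$
Here $\Delta(x,y)$ is the rule body displayed after Theorem 1. The query is unmixed and has $O(m)$ atoms.

Let $A,B\subseteq\{0,1\}^m$ be nonempty, and list $A$ lexicographically as $w_1,\dots,w_\ell$. The tree $T(A,B)$ begins with a path labeled $\#w_1\#w_2\cdots\#w_\ell\,\star$, whose last node we call $v$. Below $v$ hangs, in lexicographic order, one path labeled $w\#$ for each $w\in B$.

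*Claim.* $Q_m$ accepts $T(A,B)$ iff $A\subseteq B$.

Let $x_1,\dots,x_\ell$ be the $\#$-nodes above $v$, and let $x_{\ell+1}=v$. Only these nodes can receive $\mathit{Go}$, and only in this order. Suppose that $x_j$ has $\mathit{Go}$ and $x_{j+1}$ does not yet have it. The $Z$-facts then derivable below $x_j$ are as follows. The block $w_j$ supplies the predicates $Z_{i,b}$ with $b\neq w_j[i]$. The branch of $w\in B$ supplies those with $b=w[i]$. All $2m$ predicates occur on one path iff $w_j\in B$. So $x_{j+1}$ receives $\mathit{Go}$ iff $w_j\in B$, which proves the claim.

Let $Q'$ be an mDatalog$(\tau_{GK}^{\mathbf{child}})$-query equivalent to $Q_m$. By [7, Theorem 5.2], there is an equivalent program over $\tau_{GK}$ of size $O(\|Q'\|)$ in which every rule has either one variable, or two variables joined by **fc** or **ns**. Let $p=O(\|Q'\|)$ be its number of intensional predicates.

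Split $T(A,B)$ into an *upper part*, the path from the root to $v$, and a *lower part*, the subtree at $v$. They share only $v$. Their extensional facts depend only on $A$ and only on $B$, respectively. Every rule application takes place within one part.

For each $A$, fix a sequence of rule applications that derives each intensional fact of the least fixed point on $T(A,A)$ exactly once. Let $\pi_A$ list the predicates that $v$ receives, in their order of derivation. With each predicate, it records a part containing the application that derives it. There are at most $(2p+1)^p$ such lists.

Suppose that $\pi_A=\pi_B$. We show along this list that all its facts are derivable on $T(A,B)$. An entry marked "upper" follows from the earlier entries by applications within the upper part of $T(A,A)$. An entry marked "lower" follows from the earlier entries by applications within the lower part of $T(B,B)$. Both parts are present in $T(A,B)$.

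Since $T(A,A)$ is accepted, the query predicate at the root follows from the facts at $v$ by applications within the upper part. Hence $T(A,B)$ is accepted, and $A\subseteq B$ by the claim. By symmetry, $A=B$.

Therefore $(2p+1)^p\ge2^{2^m}-1$. This gives $p=\Omega(2^m/m)$, and thus $\|Q'\|=\Omega(2^m/m)$. The statement for unordered trees follows because $\tau_u^{\mathbf{root},\mathbf{leaf}}\subseteq\tau_{GK}^{\mathbf{child}}$. □
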